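# Deterministic Quantized Average Consensus in Linear Time over Static Digraphs and Digraphs with Recurring Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ anonymous agents that hold integers of absolute value at most $K$, communicate over a strongly connected digraph, and know no bound on its size. Rikos, Hadjicostis and Johansson gave a randomized algorithm that brings each agent to the floor or the ceiling of the average, in a time that is exponential in $n$ in the worst case. We give a deterministic algorithm, with messages of $O(\log(nK))$ bits, under which all agents obtain the exact average and stop transmitting within $O(n)$ steps. If the links are intermittent, and each is active in every one of a sequence of consecutive windows of at most $l$ steps, the bound is $O(ln)$, without knowledge of $l$. Both bounds are worst-case optimal up to a constant factor, even among randomized algorithms with unlimited messages. An agent must address its outgoing links separately, tell its incoming links apart, and store $O(n)$ integers per link. A second deterministic method does not tell incoming links apart and stores $O(1)$ integers per outgoing link. It takes $O(lnD)$ steps, where $D$ is the diameter.

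## 1 Introduction

Averaging is a basic step in sensor fusion, load balancing and distributed optimization. Each agent starts with a number, and all agents must learn the mean by exchanging messages with their neighbors. In many networks the links work in one direction only and carry few bits per time step, and the agents have neither identifiers nor information about the size of the network.

On a directed ring, information needs $n-1$ steps to reach every agent. We show that, if agents can tell their own links apart and have enough memory, the restrictions above together cost only a constant factor over this bound.

### 1.1 Literature Review

Our starting point is the *probabilistic* algorithm of Rikos, Hadjicostis and Johansson [1], in which pieces of the initial states perform random walks. Their Theorem 1 concerns a static strongly connected digraph. With probability $(1-\varepsilon)^{y^{init}+n}$, each node settles on the floor or the ceiling of the average within $(y^{init}+n)(n-1)\tau$ steps. Here $y^{init}$ is the total initial error, and $\tau$ is of order $(1+\mathcal D^+_{max})^{n-1}\ln(1/\varepsilon)$, where $\mathcal D^+_{max}$ is the largest out-degree. Their Theorem 2 treats dynamic digraphs whose links recur in windows of at most $l$ steps, and the exponent becomes $l(n-1)$.

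Among *deterministic* algorithms for static digraphs, mass summation finds the exact average within $nm^2$ steps, where $m$ is the number of edges [2]. Transmissions can also be stopped after polynomially many steps [3]. On undirected graphs, rounded averages can be computed in quadratic time with bounded memory per link [4].

The theory of anonymous networks gives further bounds. With messages of polynomial size, history trees find the average in $2n-2$ steps, even on dynamic digraphs that are strongly connected at every step [5]. With logarithmic messages, Di Luna and Viglietta [6] obtain $O(n^3)$ steps. Castronuovo, Dennunzio and Margara [7] obtain $O(n^2)$ steps, or $O(n)$ floods of known duration. The last two works allow arbitrary changes of topology and use only broadcasts, but they need bidirectional links.

If the nodes have identifiers, pipelined flooding solves the problem in linear time [8]. Random identifiers serve the same purpose with high probability. To our knowledge, no deterministic linear-time algorithm with logarithmic messages was known for anonymous digraphs.

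### 1.2 Main Contributions

As in [1], nodes are anonymous, know no global parameter, and can address each out-neighbor separately.

**A.** On every static strongly connected digraph, Algorithm 1 deterministically finds the exact average within $74n$ steps, using messages of $O(\log(nK))$ bits (Theorem 1). Nodes must tell their incoming edges apart and store $O(n)$ integers per edge.

**B.** With the same resources, Algorithm 2 finds the exact average and stops all transmissions within $304\,ln$ steps on the dynamic digraphs of [1, Theorem 2], which include static digraphs (Theorem 2).

**C.** On the same dynamic digraphs, Algorithm 3 does so within $O(lnD)$ steps, with integers of $O(\log(nKl))$ bits. It does not tell incoming edges apart, and it stores no more variables than the algorithm of [1], up to a constant factor (Theorem 3).

**D.** Every algorithm needs $(n-1)l$ steps in the worst case, and the algorithm of [1] needs exponentially many (Propositions 1 and 2).

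### 1.3 Outline

Sections 2 and 3 fix the model and the problem. Section 4 treats static digraphs and Section 5 dynamic ones. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathcal G_d=(\mathcal V,\mathcal E)$ is a strongly connected digraph without self-edges. It has nodes $v_1,\dots,v_n$, where $n\ge2$, as well as $m$ edges and diameter $D$. The out-degree of $v_j$ is $\mathcal D_j^+$. In a *static* digraph every edge is active at every step. In a *dynamic* digraph only a subset $\mathcal E[k]\subseteq\mathcal E$ is active at step $k$, and $\mathcal G_d$ is called the nominal digraph.

A *symbol* is a tuple of at most four integers, and a *word* is a finite sequence of symbols. Both are ordered lexicographically, and a proper prefix of a word is smaller than the word. Thus, if $W'$ is a prefix of $W$ and $W'\le x\le W$, then $x$ begins with $W'$.

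### 2.2 Agent Operation

Node $v_j$ has an initial state $y_j[0]\in\mathbb Z$, and $K=\max\{2,\max_j|y_j[0]|\}$. All nodes start at step $0$ and run the same program. They have no identifiers and know no bound on $n$, $D$ or $K$.

Each node keeps integer state variables $y_j^s$ and $z_j^s$, initially $y_j[0]$ and $1$, and sets $q_j^s=\lfloor y_j^s/z_j^s\rfloor$. In one step it transmits at most one message on each active outgoing edge, receives the messages sent to it, and updates its variables.

### 2.3 Transmission Strategy

Node $v_j$ numbers its outgoing edges $1,\dots,\mathcal D_j^+$ arbitrarily. We call these numbers *ports*, and every message includes the port through which it leaves. Algorithms 1 and 2 also use the following assumption, which the algorithms of [1] do not need.

**Assumption $A_0$.** A node can tell whether two messages arrived over the same incoming edge.

The node can then fix a private order on its incoming edges. This gives it no name for any neighbor that another node would recognize.

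## 3 Problem Formulation

Let $q=\frac1n\sum_j y_j[0]$. We seek a small $k_0$ such that

$$\frac{y_j^s[k]}{z_j^s[k]}=q\qquad\text{for all } v_j\in\mathcal V \text{ and all } k\ge k_0. \tag{1}$$

**P1.** Achieve (1) on a static digraph.

**P2.** Achieve (1) on a dynamic digraph whose edges recur as specified in Section 5.

**Remark 1.** Condition (1) implies that $q_j^s[k]=\lfloor q\rfloor$ at every node for all $k\ge k_0$. It is therefore stronger than the requirement of [1], where some nodes may settle on $\lfloor q\rfloor$ and others on $\lceil q\rceil$.

## 4 Quantized Averaging over Static Digraphs

Algorithm 1 runs in stages with parameter $T=2,4,8,\dots$. It uses three procedures, built from blocks of $2T+1$ steps. Steps within a block are numbered from $1$, and every transmission goes to all out-neighbors. The *label* of $v_j$ is $\lambda_j=(y_j[0],\mathcal D_j^+)$.

**GROW** (one block) names the nodes along a breadth-first forest. Each node knows whether it is a *root* and which of its incoming edges are *usable*. All edges are usable unless stated otherwise.

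- A root $v_j$ has depth $0$ and the one-symbol *name* $(0,\lambda_j)$.
- Suppose a non-root $v_j$ first receives a symbol over a usable edge in step $d\le T$. It takes depth $d$. Its *parent edge* is the first usable edge, in its private order, that delivered a symbol in this step. Its name is the parent's name followed by $(p,\lambda_j)$, where $p$ is the port of the parent edge.
- A node of depth $d$ transmits the symbols of its name in steps $d+1,\dots,2d+1$.

Each inherited symbol arrives one step before it must be forwarded. The depth of a node is its distance from the roots along usable edges, and nodes farther than $T$ get no name. At the end, each node knows the names of its named in-neighbors. A node of depth exactly $T$ is called *deep*.

**SELECT** (two blocks) looks for the largest of the input words $u_j$, each of length at most $T+1$. Node $v_j$ keeps a word $x_j$, initially $u_j$, and a published word $\sigma_j$, initially empty. In each step of the first block it does the following.

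- If $\sigma_j\ne x_j$, let $r$ be the length of their longest common prefix. The node replaces $\sigma_j$ by the first $r+1$ symbols of $x_j$. It transmits $r$ and the last of these symbols, so that its out-neighbors know $\sigma_j$.
- It replaces $x_j$ by the largest among $x_j$ and the published words of its in-neighbors.

The first rule is well defined because $\sigma_j\le x_j$ always holds. The second block is a call of GROW in which $v_j$ is a root if $x_j=u_j$, and the edge from $v_i$ to $v_j$ is usable if $\sigma_i=x_j$. The result at $v_j$ is $x_j$.

**COLLECT** (one block) gathers names. Each node keeps a list of at most $T$ distinct names and discards further names once the list is full. The list starts with the nonempty prefixes of the node's own name, shortest first. In each step the node transmits its first untransmitted entry, if there is one, and appends the new names that it receives.

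Write $w^-$ for the word $w$ without its last symbol. An entry $w$ is encoded as one symbol, made of the position of $w^-$ in the sender's list ($0$ if $w^-$ is empty) and the last symbol of $w$. In every list each entry is preceded by all its nonempty proper prefixes, so the receiver can decode it. The same encoding turns a whole list into a word of length at most $T$.

Consider a name $w$ given in a call of GROW. Its *class* $C(w)$ is the set of nodes named $w$. Suppose that $w$ has positive depth and that its last symbol contains the port $p$. An edge is *stray for $w$* if it leaves a node of $C(w^-)$ through port $p$ and is not the parent edge of a node of $C(w)$. Let $Y(w)$ be the set of heads of these edges, and put $Y(w)=\emptyset$ for names of depth $0$. Given $w$, each node can decide locally whether it belongs to $Y(w)$.

---

**Algorithm 1: Exact Quantized Averaging over Static Digraphs**

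**Input:** A static digraph $\mathcal G_d$ and initial states $y_j[0]\in\mathbb Z$.

**Initialization:** Each node $v_j$ sets its *candidate* to the one-symbol word $(0,\lambda_j)$.

**Iteration:** For $T=2,4,8,\dots$, each node $v_j$ performs these steps.

1. It runs SELECT on its candidate. Below, names and the sets $C(w)$ and $Y(w)$ refer to the GROW in this step unless stated otherwise.
2. It runs COLLECT.
3. It runs SELECT on its list, and calls the resulting list $L_j$.
4. It runs GROW, as a root if it has no name in $L_j$.
5. It runs SELECT on the one-symbol word that gives the last position in $L_j$ of a name $w$ with $v_j\in Y(w)$, or on the empty word if there is none. If the result is a position in $L_j$, it calls that entry $w^*$. Otherwise $w^*$ is undefined.
6. It runs GROW, as a root if $w^*$ is defined and $v_j\in C(w^*)$.
7. It chooses a new candidate by the first rule that applies.
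   - If it was deep in some step, and $\rho$ is the last such step: the symbol $(\rho)$, followed by its name from Step $\rho$.
   - If $w^*$ is defined, $v_j\in Y(w^*)$, and it was named in Step 6: the symbol $(0)$, followed by that name.
   - If $w^*$ is undefined and it was a root in Step 1: the symbol $(0)$, followed by its name.
   - Otherwise: the empty word.
8. If $L_j$ is nonempty, it sets $z_j^s=|L_j|$, and it sets $y_j^s$ to the sum of the initial states in the last symbols of the entries of $L_j$.

**Output:** (1) holds.

---

The idea is to partition the nodes into classes of equal size, with one initial state per class. The average over the classes is then $q$, even though their common size is unknown.

A stage that does not find such a partition produces at most $n/T$ roots for the next stage. If two classes differ in size, stray edges allow the number of roots to be halved. If a flood does not finish in time, it has traced a path of length $T$, and at most $n/(T+1)$ nodes can share the description of that path. Thus even the stages that are too short to reach the whole network make progress. The stage lengths can therefore grow geometrically, and their sum is $O(n)$.

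**Example 1.** Take the ring $v_1\to v_2\to v_3\to v_4\to v_1$ with initial states $5,1,5,3$. Suppose a stage with $T\ge4$ has the roots $v_1,v_3$ in Step 1. The classes are $\{v_1,v_3\}$, $\{v_2\}$ and $\{v_4\}$, which gives the wrong value $9/3$. The edge $v_1\to v_2$ is stray for the name of $v_4$, and $v_3\to v_4$ is stray for the name of $v_2$. Whichever name becomes $w^*$, the next stage has a single root and returns $14/4$. If $v_4$ had initial state $1$, there would be two classes of size two, giving the correct value $6/2$ at once.

**Remark 2.** Several ingredients are known. Equal class sizes under port numbering come from the theory of graph coverings [9, 10]. Streaming the description of a path appears in [11]. The first block of SELECT adapts the prefix spreading of [12], and Lemma 3 is a version of the pipelining bound of [8]. Our contribution is the stage structure, in which both unequal classes and unfinished floods give a small root set.

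### 4.1 Convergence of Algorithm 1

We first prove one lemma for each procedure.

**Lemma 1.** *In any call of GROW, every name $w$ of positive depth satisfies*

$$|C(w)|+|Y(w)|\le|C(w^-)|, \tag{2}$$

*and $Y(w)=\emptyset$ if and only if $|C(w)|=|C(w^-)|$. No class is larger than the set of roots, and the class of a deep node has at most $n/(T+1)$ nodes.*

**Proof.** Let $p$ be the port in the last symbol of $w$. The nodes of $C(w^-)$ have the same label, hence the same out-degree, and one of them has a port $p$. So exactly $|C(w^-)|$ edges leave these nodes through port $p$. Exactly $|C(w)|$ of them are parent edges of nodes of $C(w)$, and the others are stray. This proves (2) and the equivalence.

It follows that class sizes do not increase along the prefixes of a name, which gives the bound by the number of roots. The name of a deep node has $T+1$ nonempty prefixes. Their classes are disjoint, and each is at least as large as the class of the deep node. ∎

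**Lemma 2.** *In a call of SELECT, let $W$ be the largest input and $O$ the set of nodes with input $W$. If no node is deep, then every node obtains $W$, the set of roots is $O$, all edges are usable, and every node has depth less than $T$.*

**Proof.** Every word held by a node is a prefix of an input, and so is at most $W$. Let $W_i$ consist of the first $i$ symbols of $W$, for $0\le i\le|W|$. We claim that if $v_j$ is at distance $d\le T$ from $O$, then $\sigma_j$ begins with $W_i$ from the end of step $d+i$ on.

We use induction on $d+i$. The case $i=0$ is trivial. For $i\ge1$, we have $x_j\ge W_i$ from the end of step $d+i-1$ on. This is clear if $d=0$, and otherwise it follows from the claim for an in-neighbor at distance $d-1$. Since $x_j\le W$, the word $x_j$ begins with $W_i$. From the same time on, $\sigma_j$ begins with $W_{i-1}$. Hence, after step $d+i$ and after every later step, $\sigma_j$ begins with $W_i$. This proves the claim.

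Since $|W|\le T+1$, all nodes within distance $T$ of $O$ end the first block with $\sigma_j=x_j=W$.

Suppose some node $v$ is at distance exactly $T$ from $O$. A shortest path from $O$ to $v$ is then usable. Conversely, every node on a usable path to $v$ has result $W$, because $\sigma_i\le x_i\le W$. So such a path can start at a root only if that root is in $O$. Thus $v$ is deep, a contradiction. By strong connectivity, all nodes are at distance less than $T$ from $O$, and the assertions follow. ∎

**Lemma 3.** *Suppose that every node has a name of at most $T$ symbols. If the list of a node $v$ has fewer than $T$ entries after COLLECT, then it contains the name of every node that has a path of length at most $T$ to $v$.*

**Proof.** Let $\nu_0,\dots,\nu_d=v$ be a path with $d\le T$, and let $w$ be the name of $\nu_0$. We show by induction on $t$ that, by the end of step $t$, node $\nu_i$ has transmitted either $w$ or at least $b=\min\{T,t-i\}$ entries.

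This is trivial for $t\le i$. Let $t>i$, and suppose that neither event has occurred before step $t$. By induction, $\nu_i$ has transmitted exactly $b-1$ entries. If $i=0$, its list contains $w$. If $i\ge1$, then $\nu_{i-1}$ has already transmitted $w$ or $b$ distinct names, so the list of $\nu_i$ contains $w$ or has at least $b$ entries. In each case $\nu_i$ has an untransmitted entry, and it transmits its $b$th entry in step $t$.

Taking $i=d$ and $t=2T$ proves the lemma. ∎

Call a nonempty set $R$ *balanced* if GROW with root set $R$, all edges usable and no limit on the depth gives classes of equal size. Let $R_T$ be the set of nodes with the largest candidate at the start of stage $T$.

**Lemma 4.** *The following hold for every stage $T$.*

*(a) The largest candidate is nonempty, and either $|R_T|\le 2n/T$ or $R_T$ is balanced.*

*(b) If $T>n$, the stage ends with $y_j^s/z_j^s=q$ at every node.*

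*(c) The same conclusion holds if no node is deep during the stage and $|L_j|<T/2$ for all $j$.*

**Proof.** Statement (a) is clear for $T=2$. We assume it for $T$ and examine the stage. A nonempty candidate ends with the label of its holder, so all nodes of $R_T$ have the same label.

*Case 1: some node is deep.* The largest new candidate begins with a symbol $(\rho)$, where $\rho\ge1$. Its holders are deep nodes with the same name in Step $\rho$. By Lemma 1, $1\le|R_{2T}|\le n/T$.

In the remaining cases no node is deep. By Lemma 2, the forest of Step 1 is grown from $R_T$ with all edges usable, and it gives every node a name of at most $T$ symbols. Its only class of depth $0$ is $R_T$. All nodes obtain the same list $L$, which is the list of some node $v$, and they obtain the same result in Step 5. If the root set in Step 4 or Step 6 is nonempty, every node is at distance less than $T$ from it. Consequently,

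$$|L|<T\ \Longrightarrow\ L\text{ contains the name of every node}. \tag{3}$$

Indeed, otherwise Step 4 has roots, and one of them has a path of length less than $T$ to $v$. Its name is not in $L$, which contradicts Lemma 3.

*Case 2: no node is deep and $w^*$ is defined.* The sets $X=C(w^*)$ and $Y=Y(w^*)$ are nonempty. By Lemma 1, $R_T$ is not balanced, so (a) and (2) give

$$|X|+|Y|\le|R_T|\le 2n/T .$$

Exactly the nodes of $Y$ get nonempty candidates. Hence $R_{2T}$ is a subset of $Y$ and lies in a single class of the forest grown from $X$ in Step 6. By Lemma 1,

$$1\le|R_{2T}|\le\min\{|X|,|Y|\}\le n/T .$$

*Case 3: no node is deep and $w^*$ is undefined.* Then $R_{2T}=R_T$, and $Y(w)=\emptyset$ for all $w\in L$. Since $L$ contains the nonempty prefixes of its entries, Lemma 1 gives $|C(w)|=|R_T|$ for all $w\in L$.

If $L$ misses a name, then $|L|=T$ by (3), and so $1\le|R_{2T}|\le n/T$. If $L$ contains all names, we call the stage *successful*. Then $R_T$ is balanced, and Step 8 gives

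$$|R_T|\,z_j^s=n,\qquad |R_T|\,y_j^s=\sum_i y_i[0]$$

at every node. Hence $y_j^s/z_j^s=q$.

In all three cases (a) holds for $2T$. Moreover, every unsuccessful stage satisfies $1\le|R_{2T}|\le n/T$. This is impossible for $T>n$, which proves (b).

Under the hypothesis of (c), the list $L$ contains all names by (3). Lemma 1 gives $n\le|L|\,|R_T|<T|R_T|/2$, so $R_T$ is balanced by (a). This excludes Case 2, and the stage is successful. ∎

**Theorem 1.** *Let $\mathcal G_d$ be a static strongly connected digraph with arbitrary integer initial states, and assume $A_0$. Algorithm 1 satisfies (1) with $k_0=74n$. Each message has $O(\log(nK))$ bits. Apart from its stage and step counters, a node stores $O(n)$ integers of this size per incident edge.*

**Proof.** A stage consists of nine blocks. For a power of two $H\ge2$, the stages $2,4,\dots,H$ therefore take

$$N_H=36H+9\log_2(H/16)\le 37H \tag{4}$$

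steps. The first stage with $T>n$ has $T\le2n$, so it ends within $74n$ steps. By Lemma 4(b), this stage and all later ones return $q$. The state variables change only at the ends of stages, so (1) follows.

Distinct names from one call of GROW belong to distinct nodes. Hence a name has at most $n$ symbols, a list has at most $n$ entries, and a candidate has at most $n+1$ symbols. A message thus consists of a constant number of integers of absolute value at most $\max\{n+1,K\}$. A node stores a constant number of words for itself and for each incoming edge. ∎

**Remark 3.** The list of a successful stage gives the exact fraction of nodes that hold each initial state. The nodes therefore also obtain the median, the variance and every other function of these fractions.

## 5 Quantized Averaging over Dynamic Digraphs

We now turn to P2. A *window* is an interval of steps during which every edge of $\mathcal G_d$ is active at least once. We use the assumptions of [1], in the following form.

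**$A_1$.** At each step a node knows its current set of out-neighbors. We use only that it sees which of its outgoing edges are active and recognizes those that were active before.

**$A_2$.** The time steps can be partitioned into consecutive windows of length at most $l$.

**$\overline{A_2}$.** The sets $\mathcal E[k]$ are drawn independently from one distribution, and each edge of $\mathcal G_d$ is active with probability at least $p_{\min}>0$.

Assumption $\overline{A_2}$ is an alternative to $A_2$. The nodes know neither $l$ nor $p_{\min}$, and they do not know in advance which edges they have in $\mathcal G_d$.

Algorithm 2 simulates Algorithm 1 by waiting for messages, in the manner of a synchronizer [13]. A *run with horizon $H$* is a node's execution of stages $2,\dots,H$ of Algorithm 1 on the edges that it knows. We call its $N_H$ simulated steps *rounds*. On starting a round, the node queues one packet for each known outgoing edge. The packet is blank if Algorithm 1 sends nothing. The node completes the round once it holds that round's packet from every known incoming edge.

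Each node has a *tag* $(\kappa,H)$, and tags are ordered lexicographically. To *take* the tag $(\kappa,H)$ with *count* $h$, a node erases its queues and buffers and starts a new run with horizon $H$. The packets of this run carry the mark $(\kappa,H,h)$.

---

**Algorithm 2: Exact Quantized Averaging over Dynamic Digraphs**

**Input:** A dynamic digraph and initial states $y_j[0]\in\mathbb Z$.

**Initialization:** Each node knows no edges and takes $(0,2)$ with count $0$.

**Iteration:** For $k=0,1,2,\dots$, each node $v_j$ performs these steps, where $(\kappa,H)$ denotes its current tag.

1. If some outgoing edges are active for the first time, it gives them the next ports and takes $(\kappa+1,2)$ with count $0$.
2. On each active outgoing edge it transmits the oldest queued packet, if there is one.
3. If packets arrive over unknown incoming edges, it records these edges and takes $(\kappa+1,2)$ with count $0$.
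4. Let $(\kappa',H',h')$ be the largest arriving mark, if any. If $(\kappa',H')>(\kappa,H)$, it takes $(\kappa',H')$ with count $h'+1$ when $h'+1<H'$, and it takes $(\kappa',2H')$ with count $0$ otherwise.
5. It buffers the arriving packets that carry its tag, drops the others, and completes as many rounds as it can.
6. If its run has just ended, and in the last stage it was deep or had $|L_j|\ge H/2$, it takes $(\kappa,2H)$ with count $0$.

**Output:** (1) holds and transmissions stop.

---

A node doubles the horizon only when it has evidence that $n\ge H/2$, and this makes the algorithm stop. Step 4 keeps a tag with a small horizon from spending a long time crossing the network.

### 5.1 Convergence of Algorithm 2

**Theorem 2.** *Assume $A_0$ and $A_1$, and let the time steps be partitioned into consecutive windows $I_1,I_2,\dots$. Under Algorithm 2, after window $I_{304n}$ every node has $y_j^s/z_j^s=q$, and no node transmits or changes its state variables. Messages have $O(\log(nK))$ bits, and a node stores $O(n)$ integers of this size per incident edge. In particular, (1) holds and transmissions stop by step $k_0$, where:*

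*(i) $k_0=304n$ on a static digraph;*

*(ii) $k_0=304\,ln$ under $A_2$;*

*(iii) $k_0=\lceil p_{\min}^{-1}\ln(2m)\rceil\,\lceil 1216n+8\ln(1/\varepsilon)\rceil$ under $\overline{A_2}$, with probability at least $1-\varepsilon$, for any $0<\varepsilon<1$.*

**Proof.** The tags taken by a node increase strictly. After a packet with tag $\theta$ arrives, the receiver's tag is at least $\theta$. Hence a node that holds $\theta$ has buffered, in order, every packet with tag $\theta$ ever sent to it. Its known edges do not change while it holds $\theta$. The runs with tag $\theta$ therefore follow the rules of Algorithm 1 on the known edges, although some runs may be abandoned.

When an edge is first active, its tail starts a new run and sends a packet over it. So all edges become known at both ends during $I_1$. Each discovery raises the largest $\kappa$ by at most one, which gives $\kappa\le2m$.

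*The horizons are at most $4n$.* A packet with count $h'$ shows that $h'+1$ distinct nodes have taken its tag. So Step 4 doubles $H'$ only if $H'\le n$.

Now consider Step 6. Under one tag, a node gets at most one name in each call of GROW. A deep node and its ancestors are thus $H+1$ distinct nodes. Also, $L_j$ is a prefix of some node's list, so its entries are names of distinct nodes. Neither fact uses connectivity. Hence Step 6 doubles $H$ only if $H\le2n$.

All horizons are therefore at most $4n$. By (4), every queue and buffer holds $O(n)$ packets. The size bounds now follow as in Theorem 1.

*All activity ends by window $304n$.* Fix a tag $\theta=(\kappa,H)$, and suppose that every taking of $\theta$ with count $0$ happens by window $b$.

In Step 4, a node can react only to the first packet with tag $\theta$ on an edge. That packet is at the head of its queue from the moment the sender takes $\theta$. If it is ever sent, it is sent by the end of the next window. By induction on $h$, every taking of $\theta$ with count $h$ happens by window $b+h$. Counts are less than $H$. So all takings of $\theta$, and all doublings of $\theta$ in Step 4, happen by window $b+H$.

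Next we show by induction on $t\ge1$ that every transmission of a round-$t$ packet with tag $\theta$, and every completion of round $t$ under $\theta$, happens by window $b+H+t$. Consider such a packet that is sent at some time. By window $b+H+t-1$ it has been queued, and all packets ahead of it have been sent. Its edge is active during the next window, so it is sent by then. A node completes round $t$ in the first execution of Step 5 at which it has finished the earlier rounds and holds the required packets. This completes the induction.

By (4), all activity under $\theta$ ends by window $b+38H$. This includes every taking of $(\kappa,2H)$ with count $0$. For $H=2$ and any $\kappa$ we may use $b=1$. Hence all activity ends by window

$$1+38\sum_{H=2,4,\dots;\ H\le4n}H\ \le\ 1+38(8n-2)\ <\ 304n .$$

*The final values are correct.* Let $\theta^*$ be the largest tag ever taken. A node that holds $\theta^*$ keeps it and passes it to all its out-neighbors, so every node eventually holds it. A node knows all its edges when it takes $\theta^*$, since a later discovery would create a larger tag.

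By induction on the rounds, all runs with tag $\theta^*$ are completed. Together they form an execution of Algorithm 1 on $\mathcal G_d$. Step 6 does not apply to any of them, so in their last stage $H$ no node is deep and every $|L_j|<H/2$. By Lemma 4(c), all nodes end with $y_j^s/z_j^s=q$.

Statements (i) and (ii) follow at once. For (iii), cut time into intervals of $\lceil p_{\min}^{-1}\ln(2m)\rceil$ steps. By a union bound over the edges, each interval is a window with probability at least $1/2$, independently of the others. By Hoeffding's inequality, fewer than $J/4$ of the first $J$ intervals are windows with probability at most $e^{-J/8}$. Take $J=\lceil1216n+8\ln(1/\varepsilon)\rceil$, and attach each interval that is not a window to the next one that is. ∎

### 5.2 An Algorithm with Small Memory

We now drop $A_0$ and the large buffers, at the cost of a factor $D$ in time. The goal is again a partition into classes of equal size, but the classes are compared one pair at a time. Similar split-or-merge accounting, and the checking of floods by comparison between neighbors, appear in [7] for undirected graphs. Restarting with a doubled flood length appears in [6]. The levels below imitate the stack in path-based algorithms for strong components [14].

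Time is now divided into blocks of $T$ steps. A *poll* is a block in which some nodes enter a tuple and every node keeps transmitting the largest tuple it has seen. A *class* is now a set of nodes with the same code $c_j$.

**Procedure AVERAGE.** Each node starts with code $c_j=(y_j[0],0)$, level $g_j=0$, and counters $G=1$ and $r=0$.

1. Poll the codes. The nodes with the winning code take level $1$.
2. For one block, each node of level $G$ sends the *invitation* $(c_j,p)$ through each active port $p$.
3. Each invited node whose level is not $G$ enters its largest invitation, its code and its level in a poll. If the poll is empty, go to Step 5. Otherwise, let $X$ be the set of nodes that entered the winning tuple, $C$ their class, and $g$ their level.
4. Poll whether $C\setminus X$ is nonempty, apply the matching rule below, and return to Step 2.
   - *Split*, if $X\ne C$: increase $r$ and $G$ by one. The nodes of $X$ take code $(y_j[0],r)$ and level $G$. The nodes of $C\setminus X$ take level $0$.
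   - *Push*, if $X=C$ and $g=0$: increase $G$ by one. The nodes of $X$ take level $G$.
   - *Merge*, if $X=C$ and $g\ge1$: lower all levels above $g$ to $g$, and set $G=g$.
5. Poll the codes one at a time, in decreasing order, until a poll is empty. Set $z_j^s$ to their number and $y_j^s$ to the sum of their first components.

To find a suitable $T$, each node keeps a *stamp* $(\kappa,T,a)$, and stamps are ordered lexicographically. The age $a$ is $0$ at the first transmission step after the stamp is created. It then grows by one per step, also at the nodes that adopt the stamp.

---

**Algorithm 3: Exact Quantized Averaging with Small Memory**

**Input:** A dynamic digraph and initial states $y_j[0]\in\mathbb Z$.

**Initialization:** Each node creates the stamp $(0,1,0)$.

**Schedule:** After creating or adopting a stamp, a node waits until age $T$ and then runs AVERAGE from the beginning. It then waits one more block and falls silent, and its age stops growing.

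**Iteration:** For $k=0,1,2,\dots$, each node performs these steps.

1. If some outgoing edges are active for the first time, it gives them the next ports and creates $(\kappa+1,1,0)$.
2. Unless silent, it sends three items on each active outgoing edge: its stamp, the result of the preceding block if that was a poll, and its current message of AVERAGE.
3. Suppose the largest received stamp $(\kappa',T',a')$ exceeds its own. It adopts this stamp if $a'<T'$, and creates $(\kappa',2T',0)$ otherwise.
4. If Step 3 did not apply, it processes the messages that carry its own stamp, ignoring content of an unexpected type. It creates $(\kappa,2T,0)$ if one of them reports a poll result different from its own. It also does so at the end of any block, other than the initial waiting block, in which one of its known outgoing edges was never active.

**Output:** (1) holds and transmissions stop.

---

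### 5.3 Convergence of Algorithm 3

**Lemma 5.** *Suppose that all nodes start AVERAGE together, that every block is a window, and that every poll returns the largest entry at all nodes. Then the procedure ends within $13n-8$ blocks, with $y_j^s/z_j^s=q$ at every node.*

**Proof.** We show that the following invariant holds at each start of Step 2. Levels are constant on classes, and the largest level is $G$. If classes $C_1,C_2$ have levels $1\le g_1\le g_2$, then $|C_1|\ge|C_2|$. This is true after Step 1.

The winning invitation is sent by one class of level $G$, over at most one edge per member. So $|X|$ is at most the size of this class, and hence at most the size of every class of positive level. Splits and pushes therefore preserve the invariant. In a merge, $|C|=|X|$, so all classes of levels $g,\dots,G$ have the same size. Merges thus preserve it too.

By strong connectivity, the poll in Step 3 is empty only if all nodes have level $G$. All classes then have the same size, and Step 5 returns $q$.

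If there are initially $c$ classes, there are at most $n-c$ splits. The number of classes of level $0$ is $c-1$ after Step 1. It rises by at most one in a split and falls by one in a push, so there are at most $n-1$ pushes. Each merge decreases $G$, so there are at most $2(n-1)$ merges. Each of these at most $4(n-1)$ operations takes three blocks. The remaining steps take at most $n+4$ blocks. ∎

**Theorem 3.** *Assume $A_1$ and $A_2$. Under Algorithm 3, (1) holds and transmissions stop by step*

$$k_0=l+52\,l\,n\,(D+1).$$

*A node stores a constant number of integers, together with a port and one bit for each outgoing edge. All stored integers and messages have $O(\log(nKl))$ bits. Assumption $A_0$ is not needed.*

**Proof.** The largest value $\kappa^*\le m$ of $\kappa$ appears during the first window. A node that holds it knows all its outgoing edges. Suppose that the pair $(\kappa^*,T)$ first occurs, with age $0$, at step $k_T$. Call a node *current* at step $k$ if its stamp is $(\kappa^*,T,k-k_T)$. Until the pair $(\kappa^*,2T)$ is created there is no larger stamp, so a current node stays current until it falls silent.

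Assume first that $(\kappa^*,2T)$ is not created in the $13nT$ steps starting at $k_T$. Let $S$ be the nonempty set of nodes that are current when the waiting block is over. By Step 4, every edge leaving $S$ is active in the next block. A head outside $S$ would then create $(\kappa^*,2T)$ in Step 3. Hence $S=\mathcal V$, and all nodes start AVERAGE together.

As long as the poll results agree, all nodes follow the same schedule, and each block is a window by Step 4. Suppose some poll is the first to give different results. Then some edge joins two nodes with different results. This edge is active in the next block, during which no node is silent, and Step 4 creates $(\kappa^*,2T)$. This is a contradiction.

So all poll results agree. They are correct, because the owner of the largest entry keeps it. By Lemma 5, all nodes obtain $q$ and fall silent together within $13n$ blocks. Nothing wakes them afterwards.

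Now let $T\ge(D+1)l$. Every block then contains $D$ complete windows. All nodes become current during the waiting block, every poll is correct, and every edge is active in every block. So $(\kappa^*,2T)$ is never created.

The values of $T$ used with $\kappa^*$ are therefore powers of two below $2(D+1)l$, and their sum is less than $4(D+1)l$. Each value accounts for at most $13nT$ steps, which gives $k_0$.

Under every stamp, ages, levels and counters are $O(k_0)$, and sums are $O(Kk_0)$. A value $T$ is doubled only from a stamp of age at least $T$, so $T\le2k_0$. This gives the bound on the number of bits. Finally, a node uses the received messages only to take maxima and to test equality. It needs neither to store them nor to know their edges. ∎

## 6 Lower Bounds and Comparison

We compare running times by proof and report no simulations. The first bound is the standard argument from the speed of information. It applies even to the weaker goal of [1].

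**Proposition 1.** *For all $n\ge2$ and $l\ge1$, there are a dynamic digraph satisfying $A_2$, static if $l=1$, and two vectors of initial states with the following property. For $k<(n-1)l$, no algorithm achieves $q_n^s[k]\in\{\lfloor q\rfloor,\lceil q\rceil\}$ with probability greater than $1/2$ on both vectors. This holds even with randomization, identifiers and unlimited messages.*

**Proof.** Take the ring $v_1\to\dots\to v_n\to v_1$, with all edges active exactly at steps $l-1,2l-1,\dots$. Let $y_1[0]$ be $0$ or $n$, and let all other initial states be $0$. The required outputs are $0$ and $1$, respectively. Fewer than $n-1$ of the first $k$ steps have active edges, so $q_n^s[k]$ has the same distribution in both cases. ∎

Thus the bounds in Theorem 1 and Theorem 2(i), (ii) are optimal up to a constant factor. The next result shows that no sharper analysis could give such bounds for the algorithm of [1].

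**Proposition 2.** *For every $n\ge3$, there are a static strongly connected digraph with out-degrees at most two and initial states in $\{0,n\}$ on which Algorithm 1 of [1] has converged by step $k$ with probability at most $nk(2/3)^{n-2}$.*

**Proof.** Take the edges $v_j\to v_{j+1}$ for $j<n$ and $v_j\to v_1$ for $j\ge2$, a familiar example of a slow random walk. Let $y_1[0]=n$ and let all other initial states be $0$, so that $q=1$.

In the algorithm of [1], each node keeps one piece. Each of the other $n$ pieces moves, at every step, to a uniformly chosen node among its current node and that node's out-neighbors. From any node other than $v_1$, it moves to $v_1$ with probability at least $1/3$.

No nonzero value can reach $v_n$ before time $n-1$. So $q_n^s[k]=1$ requires that some moving piece be at $v_n$ at a time $t$ with $n-1\le t\le k$. Since $v_n$ is at distance $n-1$ from $v_1$, that piece has avoided $v_1$ at all times $t-n+2,\dots,t$. This has probability at most $(2/3)^{n-2}$. A union bound over pieces and times completes the proof. ∎

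## 7 Conclusions

Anonymous nodes that can tell their own links apart can compute the exact average deterministically, with logarithmic messages and no global knowledge. They need $O(n)$ steps on static strongly connected digraphs, and $O(ln)$ steps when all links recur in windows of at most $l$ steps. These bounds are optimal in the worst case, and they replace the exponential probabilistic bounds of [1]. The nodes also stop transmitting, although they do not learn that the whole network has finished.

The linear-time algorithms store $O(n)$ integers per edge. With a constant number of integers per outgoing edge, and without telling incoming edges apart, we proved the bound $O(lnD)$. Whether deterministic linear time is possible under either of these two restrictions is left open.
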